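# Unimodal Factor Analysis with Arbitrary Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models with an unknown number of factors are often fitted by giving the loadings matrix too many columns, shrinking them, and climbing to a local posterior mode. We prove that a matrix-$t$ prior with enough shrinkage leaves only one such mode. Suppose there are $n$ samples in $p\ge n$ dimensions, the errors are independent Gaussian, and the number of fitted columns $k$ lies between the true number of factors and a small multiple of $n$. With high probability, simultaneously for all loadings and residual variances, the local mode is unique up to rotation and every other stationary point has a direction of strict second-order improvement. The mode has no surplus factors and no collapsing variances, and a simple iteration converges to it. A deterministic version allows dependent errors. If the factors are also Gaussian and $kp\log n=o(n^2)$, the suitably tuned mode detects all factors whose signal-to-noise ratio stays above $(1+\varepsilon)(p/n)^{1/2}$ when a vanishing fraction of the variables is deleted. No estimator can improve the constant 1.

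## 1. Introduction

A factor model writes a $p\times p$ covariance matrix as $\Omega=\Lambda\Lambda^T+\Sigma$, where $\Sigma$ is diagonal and $\Lambda$ has an unknown number $k^*$ of columns. A common Bayesian strategy is to fit $k\ge k^*$ columns and let the prior remove the surplus (Bhattacharya and Dunson, 2011; Ročková and George, 2016). Expandable factor analysis (Srivastava, Engelhardt and Dunson, 2017) makes this strategy scalable by maximizing the posterior density under a logarithmic penalty. Its authors ask for an estimate that removes unneeded columns exactly, varies continuously with the data, and is insensitive to $k$. Their algorithm is guaranteed to reach a stationary point. Their statistical theory starts from principal components and requires eigenvalues and eigengaps of order $p$. This leaves a basic question: can a shrinkage prior guarantee that the mode found by local search is the global one, and that it has the right number of factors?

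The likelihood alone gives no such guarantee, because it can have several local maxima (Rubin and Thayer, 1982; Gross et al., 2017). General algorithms are known to reach stationary points (Khamaru and Mazumder, 2019), while high-dimensional theory concerns the global maximizer under pervasive factors (Bai and Li, 2012). Landscape results exist for latent tree models (Dagan et al., 2022) and for heteroscedastic probabilistic principal components (Wang et al., 2026). The closest convex method is the relaxed minimum trace analysis of Li and Shkolnik (2024). Like the method of Zhang et al. (2022), it depends on the units of the variables, and its guarantees require incoherent loadings.

When $\Sigma$ is known, a factor separates from the noise spectrum once its signal-to-noise ratio exceeds $(p/n)^{1/2}$ (Baik et al., 2005; Paul, 2007; Leeb and Romanov, 2021). For unknown $\Sigma$, Fan et al. (2022) estimate $k^*$ consistently when $p/n$ converges, $k^*=o(p^{1/6})$, and the $k^*$th eigenvalue of the correlation matrix exceeds $1+(p/n)^{1/2}$. That condition measures a factor against total variance, so strong factors can hide weak ones.

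We answer the question with a matrix version of the logarithmic penalty, which has one parameter $\beta$. Suppose that, after some $r$ vectors are regressed out of the data, the residual correlation matrix has norm below $\beta/2$. Then for every $k\ge r$ the posterior density has exactly one local mode up to rotation, and its rank is at most $r$ (Theorem 2). Nothing is assumed about coherence, eigengaps, condition numbers, factor strength or identifiability.

For independent Gaussian errors, $n\le p$ and small $k/n$, the factor two can be removed, and $\beta$ can be taken close to the edge of the noise spectrum (Theorem 3). With Gaussian factors and $kp\log n=o(n^2)$, the mode then attains the detection threshold for known $\Sigma$, provided the factors keep their strength when a few variables are deleted (Theorem 4).

Several ingredients are borrowed. Akaike (1987) placed priors on standardized loadings. Our convexity argument is the geodesic argument used for Tyler's (1987) scatter estimator (Kent and Tyler, 1988; Wiesel, 2012), and Tyler and Yi (2020) studied penalties linear in log-eigenvalues. The description of stationary points follows Tipping and Bishop (1999), escape through an unused column follows Burer and Monteiro (2003), and bounding the number of factors by interlacing goes back to Guttman (1954). The new step is Lemma 3, a self-bounding inequality that controls all stationary points without reference to the loadings.

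## 2. Unimodal factor analysis

### 2.1 Factor analysis model

Let $Y\in\mathbb R^{n\times p}$ have nonzero columns $y_1,\dots,y_p$, and let $S=Y^TY/n$. The model is
$$Y=Z\Lambda^{*T}+E,\tag{1}$$
where $Z\in\mathbb R^{n\times k^*}$, the $d$th row of $\Lambda^*$ is $\lambda_d^{*T}$, and the entries of column $e_d$ of $E$ have variance $\sigma_d^{*2}>0$. Means are taken to be zero, and correlations are uncentred.

We write $Y_T$ for the columns indexed by $T$ and $Y_{-T}$ for the others. For loadings matrices these subscripts refer to rows. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\mathrm{eig}_j$ is the $j$th largest eigenvalue. Scalar functions act on symmetric matrices through their eigenvalues. Throughout, $\gamma=p/n$.

### 2.2 Matrix-$t$ prior

Parametrize a model with $k\ge 1$ columns by $\Gamma=\Sigma^{-1/2}\Lambda\in\mathbb R^{p\times k}$ and $t_d=-\log\sigma_d^2$. Give $t$ a flat prior and, for $\beta>1$, give $\Gamma$ the prior
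$$\pi(\Gamma)\propto\det(I_k+\Gamma^T\Gamma)^{-n(\beta-1)/2}.$$
This is a proper matrix-$t$ density when $n(\beta-1)>p+k-1$, as is the case for the choice of $\beta$ in Section 3.2. Modes always refer to the density in the coordinates $(\Gamma,t)$.

Define
$$X(t)=n^{-1/2}Y\Sigma^{-1/2},\qquad M(t)=X(t)^TX(t),\qquad G(t)=X(t)X(t)^T .$$
Under the Gaussian likelihood, $-2/n$ times the log posterior density equals, up to a constant,
$$\mathcal L(\Gamma,t)=-\sum_{d=1}^p t_d+\beta\log\det(I+\Gamma\Gamma^T)+\mathrm{tr}\{(I+\Gamma\Gamma^T)^{-1}M(t)\}.\tag{2}$$
Changing the units of a variable only translates $t$, so the estimates are scale equivariant.

Let $\phi(\theta)=\theta$ for $\theta\le\beta$ and $\phi(\theta)=\beta+\beta\log(\theta/\beta)$ for $\theta>\beta$, so that $\phi'(\theta)=\min(1,\beta/\theta)$. The following lemma shows that the prior thresholds whole columns.

**Lemma 1.** *Let $F(t)=-\sum_d t_d+\mathrm{tr}\,\phi\{M(t)\}$. Then $\mathcal L(\Gamma,t)\ge F(t)$, with equality if and only if $\Gamma\Gamma^T=\{M(t)/\beta-I\}_+$.*

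All proofs are given in the Supplementary Material.

## 3. Estimation algorithm

### 3.1 A convex objective function

The objective (2) is not convex, but the lower bound $F$ is. Put
$$a=\max_{T\neq\emptyset}|T|/\mathrm{rank}(Y_T).$$
For columns in general position, $a=\max(1,\gamma)$.

**Lemma 2.** *The function $F$ is convex and continuously differentiable. If $a<\beta$, it has a unique minimizer $\hat t$, which depends continuously on $Y$.*

Let $\hat\Sigma$ correspond to $\hat t$. Let $\hat\theta_1\ge\hat\theta_2\ge\cdots$ and $\hat v_1,\hat v_2,\dots$ be the eigenvalues and eigenvectors of $M(\hat t)$. Set $\hat k=\#\{j:\hat\theta_j>\beta\}$, and define two $p\times\hat k$ matrices by their columns:
$$\hat\Lambda_{\cdot j}=(\hat\theta_j/\beta-1)^{1/2}\,\hat\Sigma^{1/2}\hat v_j,\qquad \bar\Lambda_{\cdot j}=\hat\theta_j^{1/2}\,\hat\Sigma^{1/2}\hat v_j .$$
By Lemmas 1 and 2, $(\hat\Lambda,\hat\Sigma)$ is the global mode for every $k\ge\hat k$, up to rotation and zero columns. Both $\hat\Lambda\hat\Lambda^T$ and $\hat\Sigma$ are continuous in the data. The mode shrinks strong columns by about $\beta^{-1/2}$, and $\bar\Lambda$ undoes this shrinkage.

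**Algorithm 1.** Start from $\sigma_d^2=S_{dd}$ $(d=1,\dots,p)$ and repeat two steps.

1. Find the eigenpairs $(\theta_j,v_j)$ of $\Sigma^{-1/2}S\Sigma^{-1/2}$ with $\theta_j>\beta$.
2. Replace each $\sigma_d^2$ by $S_{dd}-\sigma_d^2\sum_j(\theta_j-\beta)v_{dj}^2$.

### 3.2 Choice of the hyperparameter

For $n\le p$, define $\beta_0$ by
$$\beta_0^{1/2}=1+\gamma^{1/2}+C_0(\alpha^{1/2}+\alpha\gamma^{1/2}),\qquad \alpha=\frac kn\log\frac{en}{k},\tag{3}$$
where $C_0$ is the absolute constant of Theorem 3. This value depends only on $n$, $p$ and $k$. Its leading term $(1+\gamma^{1/2})^2$ is the upper edge of the Marchenko–Pastur law.

## 4. Theoretical properties

The assumptions are collected in the appendix. The first theorem uses no model. Let $\Delta$ be the smallest nonzero principal minor of the sample correlation matrix.

**Theorem 1.** *If $a<\beta$ (Assumption A.1), the iterates $t^{(m)}$ of Algorithm 1 converge to $\hat t$, and*
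$$F(t^{(m)})-F(\hat t)\le\frac{2\beta D^2}{m},\qquad D=\frac{2\{p+\beta p\log\beta+\beta\log(1/\Delta)\}}{\min(1,\beta/a-1)} .$$

For rational data, $\log(1/\Delta)$ is at most polynomial in the length of the input.

Convexity of $F$ does not control the $k$-column objective (2), since equality in Lemma 1 may require $\min(n,p)$ columns. Nor does it show that $\hat k$ is small. Our main theorem settles both points.

Fix a subspace of $\mathbb R^n$ with orthonormal basis $Q\in\mathbb R^{n\times r}$, and let $P=I-QQ^T$. Suppose that every residual $Py_d$ is nonzero, and put
$$\tilde\lambda_d=n^{-1/2}Q^Ty_d,\qquad\tilde\sigma_d^2=|Py_d|^2/n,\qquad u_d=Py_d/|Py_d| .$$
When $Q$ spans the columns of $Z$, the first two are the estimates of an oracle who observes the factors. Define
$$\psi(s)=\max\Big\{\Big\|\sum_d(1+\delta_d)u_du_d^T\Big\|:\ 0\le\delta_d\le1,\ \sum_d\delta_d\le s\Big\}.$$
Thus $\psi(0)$ is the norm of the residual correlation matrix, and $\psi(0)\le\psi(s)\le2\psi(0)$.

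**Theorem 2.** *Let $Y$ be any data matrix. Suppose that $\psi(k\beta)<\beta$ for some subspace of dimension $r\le k$ (Assumption A.2); in particular, $\psi(0)<\beta/2$ suffices. Then $a<\beta$, and the following hold.*

1. *Every local minimum of $\mathcal L$ is global and has $\Lambda\Lambda^T=\hat\Lambda\hat\Lambda^T$ and $\Sigma=\hat\Sigma$. At every other stationary point the Hessian of $\mathcal L$ has a negative eigenvalue.*
2. *Every stationary point has $\mathrm{rank}(\Gamma)\le r$, and $\hat k\le r$. Step 1 of Algorithm 1 never finds more than $r$ eigenpairs.*
3. *For every $d$, $\hat\sigma_d^2>\tilde\sigma_d^2/2$. Moreover, $\sum_d|\tilde\sigma_d^2/\hat\sigma_d^2-1|\le2r\beta$.*
4. *If $\hat k=r\ge1$ and $\nu=(\beta/\hat\theta_r)^{1/2}$, there is an orthogonal matrix $O$ such that the rows of $\bar\Lambda$ satisfy $|\bar\lambda_d-O\tilde\lambda_d|\le\nu\tilde\sigma_d+\nu^2|\tilde\lambda_d|$ for every $d$.*

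Under (1), choose a subspace containing the columns of $Z$. Then $u_d=Pe_d/|Pe_d|$ involves neither $\Lambda^*$ nor the scale of $e_d$. The hypothesis is therefore a condition on the projected errors alone, and they may be dependent. The next theorem verifies it near the noise edge.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that (1) holds with independent Gaussian errors that are independent of $Z$, that $n\le p$, and that $k^*\le k\le c_0n$ (Assumption A.3). Then $\beta_0\le9\gamma$. With probability at least $1-\{k/(en)\}^k$, the hypothesis and conclusions of Theorem 2 hold with $r=k^*$, simultaneously for all $\beta\ge\beta_0$, all $\Lambda^*$ and all $\Sigma^*$.*

Simultaneity means that the event depends only on $Z$ and $E\Sigma^{*-1/2}$. In particular, $\hat k$ is a lower confidence bound for $k^*$ that is valid for all loadings. For $\beta=\beta_0$, the average relative difference between the estimated and oracle variances is at most $18k^*/n$.

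Equality of $\hat k$ and $k^*$ needs a condition on $\Gamma^*=\Sigma^{*-1/2}\Lambda^*$, since a factor that loads on one variable cannot be told apart from noise. We use a quantitative row-deletion condition in the spirit of Anderson and Rubin (1956). Let
$$\ell_j(s)=\min_{|T|\le s}\mathrm{eig}_j(\Gamma_{-T}^{*T}\Gamma^*_{-T})$$
be the $j$th signal-to-noise ratio after the least favourable deletion of $s$ variables.

**Theorem 4.** *Suppose in addition that the factors are standard Gaussian, $\beta=\beta_0$, $n\to\infty$, and $k+\log p=o(n)$ (Assumptions A.3 and A.4). Fix $\varepsilon\in(0,1)$, and allow $j\le k^*$ to depend on $n$.*

1. *If $\ell=\ell_j(36k\gamma)\ge200\gamma$, then $\mathrm{pr}(j\le\hat k\le k^*)\to1$. If this condition holds for $j=k^*$, then with probability tending to one there is an orthogonal $O$ such that, for an absolute constant $C$,*
$$\max_d\frac{|\bar\lambda_d-O\lambda_d^*|^2}{\Omega^*_{dd}}\le C\Big(\frac{k+\log p}{n}+\frac{\gamma}{\ell}\Big).$$
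2. *If $kp\log n=o(n^2)$ and $\ell_j(s)\ge(1+\varepsilon)\gamma^{1/2}$ for some sequence with $s/(k\gamma)\to\infty$, then $\mathrm{pr}(j\le\hat k\le k^*)\to1$.*
3. *Even if $\Sigma^*=I$ is known, no estimator of $k^*$ is uniformly consistent over the model with $k^*=0$ and the one-factor models with loadings $\pm(\ell/p)^{1/2}$, where $\ell=(1-\varepsilon)\gamma^{1/2}$.*

In part 2 the deleted fraction $s/p$ need only be of larger order than $k/n$. The models of part 3 have $\ell_1(s)\ge\ell(1-s/p)$, so the two parts match. When $p/n$ converges, part 3 is known (Onatski et al., 2013; Perry et al., 2018), and part 2 allows $k=o(n/\log n)$.

The strength of the other factors plays no role in part 2. For example, let $\Gamma^*$ have two orthogonal columns with entries $\pm3$ and $\pm(\ell/p)^{1/2}$. The condition of Fan et al. (2022), whose result also covers non-Gaussian data, requires $\ell>9+10\gamma^{1/2}$. Ours requires only that $\ell/\gamma^{1/2}$ stay above a constant larger than one.

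Expandable factor analysis penalizes later columns more heavily. The spectral analogue of that choice destroys uniqueness.

**Proposition 1.** *Replace the penalty $(\beta-1)\log\det(I+\Gamma^T\Gamma)$ by $\sum_j(\beta_j-1)\log\{1+\mathrm{eig}_j(\Gamma^T\Gamma)\}$, where $2<\beta_1\le\dots\le\beta_k$ are not all equal. Then there are data, with $\psi(0)=1$ for some $r\le k$, for which two global modes have different $\Sigma$.*

Three limitations should be noted. The results concern modes and not posterior mass. The sharp constant in Theorem 4 is proved only for Gaussian data in the stated range of $p$. Finally, our prior is rotation invariant and produces no element-wise zeros, so a sparse rotation of $\bar\Lambda$ remains a separate step.

## Appendix: Assumptions

- **A.1** For every nonempty $T\subseteq\{1,\dots,p\}$, $|T|<\beta\,\mathrm{rank}(Y_T)$.
- **A.2** Some subspace of dimension $r\le k$ has $Py_d\ne0$ for all $d$ and $\psi(k\beta)<\beta$.
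- **A.3** Model (1) holds. The errors $e_{id}\sim N(0,\sigma_d^{*2})$ are independent of each other and of $Z$. Also $n\le p$ and $\max(1,k^*)\le k\le c_0n$.
- **A.4** The entries of $Z$ are independent $N(0,1)$ and $\beta=\beta_0$. As $n\to\infty$, $k/n\to0$ and $(\log p)/n\to0$.

## References

Akaike, H. (1987). Factor analysis and AIC. *Psychometrika* 52.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5.

Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Ann. Statist.* 40.

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* 16.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika* 98.

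Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95.

Dagan, Y., Kandiros, V. and Daskalakis, C. (2022). EM's convergence in Gaussian latent tree models. *Proc. COLT*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* 1.

Fan, J., Guo, J. and Zheng, S. (2022). Estimating number of factors by adjusted eigenvalues thresholding. *J. Amer. Statist. Assoc.* 117.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Gross, E., Petrović, S., Richards, D. and Stasi, D. (2017). The multiple roots phenomenon in maximum likelihood estimation for factor analysis. arXiv:1702.04477.

Guttman, L. (1954). Some necessary conditions for common-factor analysis. *Psychometrika* 19.

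Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Statist.* 15.

Khamaru, K. and Mazumder, R. (2019). Computation of the maximum likelihood estimator in low-rank factor analysis. *Math. Program.* 176.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Leeb, W. and Romanov, E. (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Trans. Inform. Theory* 67.

Li, C. Y. and Shkolnik, A. (2024). On minimum trace factor analysis. arXiv:2402.02459.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

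Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I. *Ann. Statist.* 46.

Ročková, V. and George, E. I. (2016). Fast Bayesian factor analysis via automatic rotations to sparsity. *J. Amer. Statist. Assoc.* 111.

Rubin, D. B. and Thayer, D. T. (1982). EM algorithms for ML factor analysis. *Psychometrika* 47.

Srivastava, S., Engelhardt, B. E. and Dunson, D. B. (2017). Expandable factor analysis. *Biometrika* 104. arXiv:1407.1158.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *J. R. Statist. Soc. B* 61.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

Tyler, D. E. and Yi, M. (2020). Lassoing eigenvalues. *Biometrika* 107.

Wang, P., Chen, P., Jiang, R. and Balzano, L. (2026). On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189.

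Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.

# Supplementary Material

## S1. Properties of the objective and the algorithm

### S1.1 Proof of Lemma 1

For any $H\succeq0$,
$$\mathrm{tr}\,\phi(H)=\min_{0\prec W\preceq I}\{\mathrm{tr}(WH)-\beta\log\det W\},\tag{S1}$$
and the only minimizer is $\phi'(H)$. To see this, work in an eigenbasis of $H$. Hadamard's inequality gives $\det W\le\prod_jW_{jj}$, with equality only for diagonal $W$. The function $w\theta-\beta\log w$ on $(0,1]$ has the unique minimizer $\phi'(\theta)$ and the minimum $\phi(\theta)$.

The lemma follows on taking $H=M(t)$ and $W=(I+\Gamma\Gamma^T)^{-1}$. ∎

### S1.2 Proof of Lemma 2

The matrices $M$ and $G$ have the same nonzero eigenvalues. By (S1), $F(t)$ is the minimum over $n\times n$ matrices $0\prec W\preceq I$ of
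$$K(t,W)=\sum_d\big(-t_d+e^{t_d}y_d^TWy_d/n\big)-\beta\log\det W,$$
and the minimum is attained at $W(t)=\phi'\{G(t)\}$. Since $\phi$ is continuously differentiable, so is $F$, with
$$\partial F/\partial t_d=h_d-1,\qquad h_d=e^{t_d}y_d^TW(t)y_d/n=[\min\{M(t),\beta\}]_{dd}\in(0,\beta].\tag{S2}$$

*Step 1: convexity.* Take $t$ and $t'=t+\tau$. By simultaneous diagonalization, write $W(t)=B^TB$ and $W(t')=B^T\mathrm{diag}(e^{\eta_i})B$. For $x\in[0,1]$ put $W_x=B^T\mathrm{diag}(e^{x\eta_i})B$. Convexity of the exponential gives $W_x\preceq(1-x)W(t)+xW(t')\preceq I$. With $c_d=(e^{t_d}/n)^{1/2}By_d$,
$$K(t+x\tau,W_x)=\text{(affine in }x)+\sum_{d,i}c_{di}^2\,e^{x(\tau_d+\eta_i)}.\tag{S3}$$
This function is convex in $x$. It bounds $F(t+x\tau)$ from above and equals it at $x=0,1$. Hence $F$ is convex.

*Step 2: existence.* Rescale so that $S_{dd}=1$. Go through the indices with $t_d>0$ in decreasing order of $t_d$, keeping each column that is linearly independent of those already kept. The resulting set $J$ satisfies
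$$\sum_{d\in J}t_d=\int_0^\infty\mathrm{rank}(Y_{\{d:t_d>x\}})\,dx\ge a^{-1}\sum_d(t_d)_+ .$$
We have $\phi(\theta)\ge\beta\log(1+\theta/\beta)$. Expanding in principal minors gives
$$\det(I+M/\beta)\ge\det(M_{JJ}/\beta)\ge\beta^{-p}\Delta\exp\Big(\sum_{d\in J}t_d\Big).$$
Therefore
$$F(t)\ge\min(1,\beta/a-1)\sum_d|t_d|-\beta p\log\beta-\beta\log(1/\Delta),\tag{S4}$$
and a minimizer exists.

*Step 3: uniqueness.* If $t$ and $t'$ are both minimizers, then (S3) is constant in $x$. Thus $\eta_i=-\tau_d$ whenever $c_{di}\ne0$. For each value $z$ taken by the $\tau_d$, the columns with $\tau_d=z$ therefore have rank at most $\#\{i:\eta_i=-z\}$. Since $a<\beta$,
$$\#\{d:\tau_d=z\}<\beta\,\#\{i:\eta_i=-z\}.\tag{S5}$$

Let $\bar W=\{W(t)+W(t')\}/2$ and $e^{-\bar t_d}=(e^{-t_d}+e^{-t_d'})/2$. Both minimizers have $h_d=1$, so $e^{\bar t_d}y_d^T\bar Wy_d/n=1$. It follows that
$$K(\bar t,\bar W)-\frac{F(t)+F(t')}2=\sum_d\log\cosh(\tau_d/2)-\beta\sum_i\log\cosh(\eta_i/2).$$
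The left side is nonnegative. By (S5) the right side is negative unless $\tau=0$. Hence $t'=t$.

*Step 4: continuity.* The condition $a<\beta$ is open in $Y$, and $F$ is jointly continuous in $(t,Y)$. On any sphere centred at $\hat t$, the minimum of $F$ exceeds $F(\hat t)$, and this remains true for nearby data. By convexity, the minimizer for those data lies inside the sphere. ∎

### S1.3 Proof of Theorem 1

By (S2), the update is $t_d^+=t_d-\log h_d$. Hence
$$F(t^+)\le K\{t^+,W(t)\}=F(t)-\sum_d(h_d-1-\log h_d)\le F(t)-\frac{|\nabla F(t)|^2}{2\beta}.$$
The last step uses $h-1-\log h\ge(h-1)^2/(2\beta)$ on $(0,\beta]$.

After rescaling, $t^{(0)}=0$ and $F(0)\le\mathrm{tr}\,S=p$. By (S4), every iterate lies within distance $D$ of $\hat t$. Let $g_m=F(t^{(m)})-F(\hat t)$. Convexity gives $g_m\le D|\nabla F(t^{(m)})|$, so
$$g_{m+1}\le g_m-g_m^2/(2\beta D^2).$$
Thus $1/g_{m+1}\ge1/g_m+1/(2\beta D^2)$ while the gaps are positive, which proves the bound. The iterates stay in a compact set and the minimizer is unique, so they converge to it. ∎

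## S2. Uniqueness of the local mode

### S2.1 A self-bounding inequality

Write
$$\omega_d(t)=\tilde\sigma_d^2e^{t_d},\qquad\rho(t)=\frac{\|PG(t)P\|}{\beta}=\frac1\beta\Big\|\sum_d\omega_d(t)u_du_d^T\Big\| .$$
Since $P$ has rank $n-r$, the Courant–Fischer theorem gives
$$\mathrm{eig}_{r+1}\{G(t)\}\le\beta\rho(t).\tag{S6}$$

**Lemma 3.** *Suppose $\psi(0)\le\beta$. Let $N\succeq0$ have rank at most $k$ and satisfy $\beta N\preceq G(t)$. Define $t'$ by $e^{-t'_d}=y_d^T(I+N)^{-1}y_d/n$. Then*
$$\omega_d(t')\le1+\rho(t),\qquad\rho(t')\le\max\{1,\rho(t)\}\,\frac{\psi(k\beta)}{\beta}.$$

*Proof.* By the Cauchy–Schwarz inequality,
$$|Py_d|^2=(u_d^Ty_d)^2\le(1+u_d^TNu_d)\;y_d^T(I+N)^{-1}y_d .$$
Thus $\omega_d(t')\le1+u_d^TNu_d$. We have $Pu_d=u_d$ and $\|PNP\|\le\rho(t)$, which gives the first claim.

Put $\bar\rho=\max\{1,\rho(t)\}$ and $\delta_d=u_d^TNu_d/\bar\rho\in[0,1]$. The matrix $PNP/\bar\rho$ has rank at most $k$ and norm at most one, so
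$$\sum_d\delta_d=\bar\rho^{-1}\,\mathrm{tr}\Big(PNP\sum_du_du_d^T\Big)\le k\psi(0)\le k\beta .$$
Since $\omega_d(t')\le\bar\rho(1+\delta_d)$, the second claim follows from the definition of $\psi$. ∎

### S2.2 Proof of Theorem 2

For nonempty $T$,
$$|T|=\mathrm{tr}\sum_{d\in T}u_du_d^T\le\psi(0)\,\mathrm{rank}(PY_T)<\beta\,\mathrm{rank}(Y_T).$$
Hence $a<\beta$.

*Step 1: stationary points.* Let $(\Gamma,t)$ be stationary and put $A=I+\Gamma\Gamma^T$. Differentiating (2) gives
$$MA^{-1}\Gamma=\beta\Gamma,\qquad(A^{-1}M)_{dd}=1\quad(d=1,\dots,p).$$
Write $\Gamma\Gamma^T=\sum_js_jv_jv_j^T$, with $s_j>0$ and orthonormal $v_j$. The first equation says that $Mv_j=\theta_jv_j$, where $\theta_j=\beta(1+s_j)>\beta$.

The vectors $f_j=\theta_j^{-1/2}Xv_j$ are orthonormal eigenvectors of $G$. So $N=\sum_js_jf_jf_j^T$ has rank at most $k$ and satisfies $\beta N\preceq G$. Also
$$A^{-1}M=M-\sum_j(\theta_j-\beta)v_jv_j^T=X^T(I+N)^{-1}X .$$
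The second stationarity equation therefore says that $t'=t$ in Lemma 3. Hence $\rho(t)<\max\{1,\rho(t)\}$, which forces
$$\rho(t)<1,\qquad\omega_d(t)<2.\tag{S7}$$
By (S6), the span $\mathcal V$ of the eigenvectors of $M$ with eigenvalue above $\beta$ has dimension at most $r$. It contains the range of $\Gamma$, so $\mathrm{rank}(\Gamma)\le r$.

*Step 2: part 1.* Suppose the range of $\Gamma$ equals $\mathcal V$. Then $(I+N)^{-1}=W(t)$, so $\nabla F(t)=0$ and $t=\hat t$. Also $\Gamma\Gamma^T=(M/\beta-I)_+$, so the point is a global minimum by Lemma 1.

Otherwise, $M$ has a unit eigenvector $v$, orthogonal to the range of $\Gamma$, with eigenvalue $\theta>\beta$. In this case $\mathrm{rank}(\Gamma)<r\le k$, so $\Gamma b=0$ for some unit vector $b$. Then
$$\mathcal L(\Gamma+xvb^T,t)-\mathcal L(\Gamma,t)=\beta\log(1+x^2)-\frac{\theta x^2}{1+x^2}=(\beta-\theta)x^2+O(x^4).$$
Thus the Hessian has a negative eigenvalue.

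*Step 3: part 2.* At the start of Algorithm 1, $\omega_d\le1$, so $\rho\le\psi(0)/\beta<1$. Whenever $\rho(t)<1$, (S6) shows that $N=\{G(t)/\beta-I\}_+$ has rank at most $r$. For this $N$, the point $t'$ of Lemma 3 is the next iterate, and $\rho(t')<1$.

By induction every iterate has at most $r$ eigenvalues above $\beta$. Theorem 1 then gives $\hat k\le r$. In particular, the global minimum of $\mathcal L$ is attained at $\hat t$, and (S7) holds there.

*Step 4: part 3.* The first claim is (S7). At $\hat t$, put $H=\min(M,\beta)$ and $M_0=X^TPX$. Their diagonal entries are $1$ and $\omega_d$, respectively. Both matrices lie between $0$ and $\beta I$, so $\|H-M_0\|\le\beta$. Moreover,
$$H-M_0=X^TQQ^TX-(M-\beta I)_+$$
has rank at most $2r$. The absolute diagonal entries of a matrix sum to at most its nuclear norm, so $\sum_d|1-\omega_d|\le2r\beta$.

*Step 5: part 4.* Let $\hat Q$ have columns $\hat\theta_j^{-1/2}X(\hat t)\hat v_j$ for $j\le r$. Then $\bar\lambda_d=n^{-1/2}\hat Q^Ty_d$. Since $\hat\theta_r\hat Q\hat Q^T\preceq G(\hat t)$, (S7) gives $\|P\hat Q\|\le\nu<1$.

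The singular values of $\hat Q^TQ$ therefore lie in $[(1-\nu^2)^{1/2},1]$, and $\|\hat Q^TQ-O\|\le\nu^2$ for some orthogonal $O$. The claim follows from
$$\bar\lambda_d=\hat Q^TQ\,\tilde\lambda_d+n^{-1/2}(P\hat Q)^TPy_d .\qquad∎$$

### S2.3 Proof of Theorem 3

Condition on $Z$, and choose a subspace of dimension $k^*$ containing its columns. Put $m=n-k^*$. The $u_d$ are independent and uniform on the unit sphere of an $m$-dimensional space, and they do not involve $\Lambda^*$ or $\Sigma^*$. Let $U$ be the $m\times p$ matrix with these columns.

Take $c_0\le1/10$ and $s=\lceil9k\gamma\rceil$, so that $s\le10k\gamma\le p$. The norm defining $\psi(s)$ is convex and increasing in $\delta$. Its maximum is therefore attained at the indicator of a set of size $s$, and
$$\psi(s)^{1/2}=\max_{b\in\mathcal B}|Ub|,\qquad\mathcal B=\big\{\{I+\mathrm{diag}(1_T)\}^{1/2}v:\ |v|=1,\ |T|=s\big\}.$$

*Step 1: Gaussian comparison.* Multiply the columns of $U$ by independent $\chi_m$ variables to obtain a standard Gaussian matrix $V$. Since $\mathbb E\chi_m\ge(m-1)^{1/2}$, Jensen's inequality gives
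$$(m-1)^{1/2}\,\mathbb E\psi(s)^{1/2}\le\mathbb E\max_{b\in\mathcal B}|Vb| .$$

Let $\xi\in\mathbb R$, $g\in\mathbb R^m$ and $h\in\mathbb R^p$ be independent standard Gaussian. Following Gordon (1985), compare the processes
$$w^TVb+\xi|b|\qquad\text{and}\qquad|b|\,g^Tw+h^Tb,$$
indexed by unit vectors $w$ and $b\in\mathcal B$. They have equal variances. The covariance of the first exceeds that of the second by $(1-w^Tw')(|b||b'|-b^Tb')\ge0$. Slepian's inequality, together with Jensen's inequality in $\xi$, yields
$$\mathbb E\max_b|Vb|\le\mathbb E\max_b\big(|b||g|+h^Tb\big).$$

*Step 2: doubling a few weights barely moves the edge.* Let $H=\max_{|T|=s}|h_T|$. For $b\in\mathcal B$, write $x=|v_T|$. Then
$$|b|=(1+x^2)^{1/2}\le1+x^2/2,\qquad h^Tb\le\sqrt2\,xH+(1-x^2/2)|h| .$$
Both $\mathbb E\big||g|-\sqrt m\big|$ and $\mathbb E\big||h|-\sqrt p\big|$ are at most 2. Hence
$$\mathbb E\max_b|Vb|\le\sqrt m+\sqrt p+2+\mathbb E\max_{0\le x\le1}\Big\{\sqrt2\,xH-\frac{x^2}{2}(\sqrt p-\sqrt m)\Big\}.$$
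Because $m\le p$, the last maximum is at most $\sqrt2H$. If $\gamma>4$, it is also at most $2H^2/\sqrt p$.

From $\mathbb Ee^{H^2/4}\le(ep/s)^s2^{s/2}$ we obtain $\mathbb EH^2\le6s\log(ep/s)\le60p\alpha$. Use the first bound on the maximum when $\gamma\le4$ and the second when $\gamma>4$. In both cases its expectation is at most $22(n\alpha)^{1/2}+120\alpha\sqrt p$.

Finally, $\{n/(m-1)\}^{1/2}=1+O(k/n)$ and $1/n\le k/n\le\alpha$. So, for an absolute constant $C$,
$$\mathbb E\psi(s)^{1/2}\le1+\gamma^{1/2}+C(\alpha^{1/2}+\alpha\gamma^{1/2}).$$

*Step 3: concentration.* The function $\psi(s)^{1/2}$ is $\sqrt2$-Lipschitz in $U$ for the Frobenius norm. A product of unit spheres in $\mathbb R^m$ has Ricci curvature $m-2$. On it, an $L$-Lipschitz function exceeds its mean by $x$ with probability at most $\exp\{-(m-2)x^2/(2L^2)\}$ (Ledoux, 2001, Chapter 2). Take $x=3\alpha^{1/2}$ and use $m-2\ge n/2$. The probability is at most $e^{-n\alpha}=\{k/(en)\}^k$.

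Set $C_0=C+4$, and then choose $c_0$ small enough that $\beta_0\le9\gamma$. Outside the exceptional event, $\psi(k\beta_0)\le\psi(s)<\beta_0$.

For $c\ge1$, the inequality $1+\delta_d\le c(1+\delta_d/c)$ gives $\psi(ck\beta_0)\le c\,\psi(k\beta_0)<c\beta_0$. This covers every $\beta\ge\beta_0$. ∎

### S2.4 Proof of Proposition 1

Put $\beta_j=\infty$ for $j>k$. Let $\phi_j$ be $\phi$ with parameter $\beta_j$, so that $\phi_j(\theta)=\theta$ for $j>k$. Let $\theta_j=\mathrm{eig}_j\{M(t)\}$. By von Neumann's trace inequality, minimizing over $\Gamma$ leaves
$$F_1(t)=-\sum_dt_d+\sum_j\phi_j(\theta_j),$$
because the separate minimizers $(\theta_j/\beta_j-1)_+$ are already in decreasing order.

Let $q$ be the first index with $\beta_q>\beta_1$. Take $q$ blocks of $b>2\beta_1$ variables. For $d$ in block $i$, let $y_d=(z_i+e_d)/\sqrt2$, where all the $z_i$ and $e_d$ are orthogonal with squared norm $n$. Then $\psi(0)=1$ with $r=q$, and $S$ is block diagonal with blocks $(I+11^T)/2$.

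The function $F_1$ dominates $F$ with $\beta=\beta_1$, so it has a minimizer by (S4). Suppose the minimizer is unique. By symmetry it has the form $t=\tau1$. Stationarity in $\tau$ gives $p=\sum_j\min(\theta_j,\beta_j)\le pe^\tau$. Thus $\tau\ge0$, and the top $q$ eigenvalues all equal $\theta=e^\tau(b+1)/2>\beta_1$.

Add $x$ to $t$ on one block and subtract $x$ on another. The top $q$ eigenvalues contribute $\beta_1-\min(\theta,\beta_q)<0$ to the right derivative at $x=0$. The other eigenvalues are also tied at $x=0$. They contribute at most zero, since equally many rise and fall and those that rise take the smaller indices. This contradicts minimality. ∎

## S3. Estimating the number of factors

### S3.1 Lemma required to prove Theorem 4

We need the usual separation of spiked eigenvalues, with an exponentially small failure probability.

**Lemma 4.** *Suppose $\gamma^{-1/2}\to\kappa\in[0,1]$, $p'=p-o(n)$ and $1\le j=o(n)$. Let $V\in\mathbb R^{n\times p'}$ have independent $N(0,\Omega')$ rows, where $\Omega'\succeq I$ and $\mathrm{eig}_j(\Omega')\ge1+\ell$ with $\ell=(1+\varepsilon)\gamma^{1/2}$. There are $c,c'>0$, depending only on $\varepsilon$ and $\kappa$, such that for large $n$, uniformly in $\Omega'$,*
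$$\mathrm{pr}\{\mathrm{eig}_j(VV^T/n)\le(1+\gamma^{1/2})^2+c\gamma^{1/2}\}\le e^{-c'n}.$$

*Proof.* Diagonalizing $\Omega'$ gives $VV^T/n\succeq B+(1+\ell)V_1V_1^T/n$, where $B=V_0V_0^T/n$. Here $V_0$ and $V_1$ are independent standard Gaussian matrices with $p'-j$ and $j$ columns.

The spectral distribution of $\tilde B=\gamma^{-1/2}\{B-(1+\gamma)I\}$ converges to
$$\mu(dx)=\frac{(4-x^2)^{1/2}}{2\pi(1+\kappa x+\kappa^2)}\,dx\quad(|x|\le2),\qquad\text{for which}\quad\int\frac{\mu(dx)}{2-x}=\frac1{1+\kappa}.$$
This is the theorem of Marchenko and Pastur (1967) when $\kappa>0$, and of Bai and Yin (1988) when $\kappa=0$. Let $f(x)=1/\{2+c-\min(x,2)\}$. By monotone convergence, we can choose $c>0$ with $(1+\kappa+\varepsilon)\int f\,d\mu>1$.

Put $z=(1+\gamma^{1/2})^2+c\gamma^{1/2}$ and $B'=\min\{B,(1+\gamma^{1/2})^2\}\preceq B$. Then $(zI-B')^{-1}=\gamma^{-1/2}f(\tilde B)$. By Sylvester's law of inertia, $B'+(1+\ell)V_1V_1^T/n$ has $j$ eigenvalues above $z$ provided that
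$$(1+\ell)\gamma^{-1/2}\,V_1^Tf(\tilde B)V_1/n\succ I_j .\tag{S8}$$
The scalar in front tends to $1+\kappa+\varepsilon$.

Replacing one row of $V_0$ changes $B$ by a matrix of rank at most two. Since $f$ is monotone with values in $[0,1/c]$, interlacing shows that $n^{-1}\mathrm{tr}f(\tilde B)$ changes by at most $2/(cn)$. The bounded differences inequality then puts $n^{-1}\mathrm{tr}f(\tilde B)$ within any fixed distance of $\int f\,d\mu$, except with probability exponentially small in $n$.

Given $B$, apply Bernstein's inequality for weighted $\chi^2$ sums on a $1/4$-net of the unit sphere of $\mathbb R^j$. The net has at most $9^j=e^{o(n)}$ points. So $V_1^Tf(\tilde B)V_1/n$ is within any fixed distance of $\{n^{-1}\mathrm{tr}f(\tilde B)\}I_j$ in operator norm, again except with exponentially small probability. This proves (S8). ∎

### S3.2 Proof of Theorem 4

By equivariance, take $\Sigma^*=I$. We work on the event of Theorem 3, whose probability tends to one. On it $\hat k\le k^*$, and $\delta_d=\{1-\omega_d(\hat t)\}_+$ satisfies
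$$\sum_d\delta_d\le2k\beta\le18k\gamma,\qquad\hat\sigma_d^{-2}\ge(1-\delta_d)\,n/|e_d|^2.\tag{S9}$$

We use two standard bounds. First, $\max_d|e_d|^2/n\le1+C\{(\log p)/n\}^{1/2}$ with probability tending to one. Second, the singular values of a standard Gaussian $m_1\times m_2$ matrix with $m_1\ge m_2$ lie within $\sqrt{m_2}+x$ of $\sqrt{m_1}$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

*Part 1.* The set $T=\{d:\delta_d>1/2\}$ has at most $36k\gamma$ elements. With probability tending to one, $\hat\sigma_d^{-2}\ge1/4$ outside $T$, the singular values of $Z$ exceed $3\sqrt n/4$, and $\|E\|\le3\sqrt p$. Then $G(\hat t)\succeq Y_{-T}Y_{-T}^T/(4n)$, and Weyl's inequality gives
$$2\hat\theta_j^{1/2}\ge\tfrac34\ell^{1/2}-3\gamma^{1/2}\ge\tfrac12\ell^{1/2}.$$
Thus $\hat\theta_j\ge\ell/16>9\gamma\ge\beta$, and $\hat k\ge j$.

If $j=k^*$, apply Theorem 2(4) with $\nu^2\le144\gamma/\ell$ and $Q=Z(Z^TZ)^{-1/2}$. For this $Q$,
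$$\tilde\lambda_d=(Z^TZ/n)^{1/2}\lambda_d^*+n^{-1/2}Q^Te_d .$$
With probability tending to one, both $\|(Z^TZ/n)^{1/2}-I\|$ and $\max_dn^{-1/2}|Q^Te_d|$ are at most $C\{(k+\log p)/n\}^{1/2}$. Since $\Omega^*_{dd}=1+|\lambda_d^*|^2$, the stated bound follows.

*Part 2.* By passing to subsequences, assume $\gamma^{-1/2}\to\kappa$. The growth condition gives $k\gamma\log p=o(n)$. By (3), it also gives $\beta=(1+\gamma^{1/2})^2+o(\gamma^{1/2})$. Decreasing $s$ can only increase $\ell_j(s)$, so we may take $s$ to be an integer with $s\log p=o(n)$ and $\eta=18k\gamma/s\to0$.

Let $\Pi_T$ be the projection on the column space of $\Gamma^*_{-T}$. There are $e^{o(n)}$ sets $T$ of size $s$. By Lemma 4, the singular value bound and a union bound, with probability tending to one all of these sets satisfy
$$\|E_T\|\le2\sqrt n,\qquad\|E_{-T}\Pi_T\|\le2\sqrt n,\qquad E_{-T}E_{-T}^T/n\succeq(\gamma-5\gamma^{1/2})I,\tag{S10}$$
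$$\mathrm{eig}_j(Y_{-T}Y_{-T}^T/n)\ge(1+\gamma^{1/2})^2+c\gamma^{1/2}.\tag{S11}$$

Now let $T$ index the $s$ largest $\delta_d$. By (S9), $\delta_d\le\eta$ outside $T$. For a unit vector $v\in\mathbb R^n$, put
$$b=n^{-1/2}\Gamma^*_{-T}Z^Tv,\qquad g=n^{-1/2}E_{-T}^Tv,\qquad q=|b+g|^2=|Y_{-T}^Tv|^2/n .$$
Since $b=\Pi_Tb$, we have $q\ge|b|^2/2-2|\Pi_Tg|^2+|g|^2$. By (S10),
$$|b|^2\le2(q-\gamma)+26\gamma^{1/2}.$$

The numbers $\delta_d/\eta$ for $d\notin T$ lie in $[0,1]$ and sum to at most $s$. They form a convex combination of indicators of sets of size at most $s$, so (S10) gives $n^{-1}\sum_{d\notin T}\delta_d(e_d^Tv)^2\le4\eta$. Therefore
$$n^{-1}\sum_{d\notin T}\delta_d(y_d^Tv)^2\le2\eta|b|^2+8\eta\le4\eta(q-\gamma)+60\eta\gamma^{1/2}.$$

Also $n/|e_d|^2\ge1-\zeta$ for all $d$, where $\zeta=C\{(\log p)/n\}^{1/2}=o(\gamma^{-1/2})$. Combining these bounds with (S9),
$$v^TG(\hat t)v\ge(1-\zeta)\{\gamma+(1-4\eta)(q-\gamma)-60\eta\gamma^{1/2}\}.$$
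The right side increases with $q$. By (S11), there is a $j$-dimensional subspace on which it is at least $(1+\gamma^{1/2})^2+c\gamma^{1/2}-o(\gamma^{1/2})$. This exceeds $\beta$ for large $n$, so $\hat k\ge j$.

*Part 3.* We use a conditioned second moment, as in Perry et al. (2018). Give the loadings $\lambda$ independent uniform signs. Condition the factor $z\in\mathbb R^n$ on $|z|^2\le(1+\varepsilon)n$, an event whose probability tends to one. Let $R$ be the likelihood ratio of $Y=z\lambda^T+E$ against $Y=E$. With primes denoting independent copies,
$$\mathbb E_0R^2=\mathbb E\exp\{(z^Tz')(\lambda^T\lambda')\}\le\mathbb E\exp\{\ell^2(z^Tz')^2/(2p)\}.$$
For large $n$, removing the conditioning on $z'$ costs at most a factor of two. Integrating over $z'$ then gives
$$\mathbb E_0R^2\le2\{1-(1-\varepsilon)^2(1+\varepsilon)\}^{-1/2}<\infty .$$
By the Cauchy–Schwarz inequality, an event whose probability tends to zero when $k^*=0$ also has vanishing probability under this mixture. An estimator that is consistent when $k^*=0$ therefore returns zero, with probability tending to one, along some sequence of the stated one-factor models. ∎
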